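# A SHORT COUPLING PROOF OF THE CENTRAL LIMIT THEOREM FOR STREAMING QUEUE SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Monte Carlo estimate of a finite-horizon performance measure of an $M/G/c$ queue whose arrival rate is estimated from streaming data. Lambert, Grant, Shone, and Szechtman (2025) gave a central limit theorem for this estimate in three regimes of a growing simulation budget. We prove all three regimes at once, using one coupling inequality and the central limit theorem for i.i.d. real random variables. The performance measure may be any function of the queue's trajectory whose second moment, given $k$ arrivals, is $O(2^k)$. This condition is weaker than the original polynomial bound, and the original assumption on the derivative of the mean is not needed. When the optimal number of servers is unique, we also recover the bound on the probability of incorrect selection.

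## 1 INTRODUCTION

A simulation driven by estimated inputs has two sources of error: the data are finite, and so is the number of replications. With *streaming data*, both errors shrink over time, and a central limit theorem (CLT) describes how they combine. The main obstacle to a proof is that all replications share the same estimated input, so they are independent neither of the data nor of each other.

Cheng and Holland (1997) decompose the variance of simulation output into a parameter part and a simulation part. Wu, Wang, and Zhou (2024) establish asymptotic normality for an estimator that pools output across periods of streaming data. Glynn et al. (2020) give a simple proof of a CLT for a sample-mean function evaluated at an estimated point, which is the form our estimator takes after coupling.

Lambert, Grant, Shone, and Szechtman (2025), henceforth LGSS, study the choice of the number of servers in an $M/G/c$ queue. Their main result, Theorem 2, gives the limit law of the Monte Carlo estimate when the simulation budget grows more slowly than, faster than, or in proportion to the amount of data. Their argument uses a moment lemma and the Lindeberg–Feller theorem. The proportional case is sketched using a multivariate version of that theorem.

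In this paper, we pair each replication with a copy run at the true arrival rate. The copies are i.i.d. and independent of the data, and a single inequality shows that the centred error from substituting them is negligible. This proves Theorems 1 and 2 of LGSS together, for trajectory-based measures satisfying a second-moment bound that their assumptions imply. Their Theorem 3 follows in a few more lines.

The devices we use are known. The variance calculation for the remainder is the sample-splitting argument of semiparametric statistics (Kennedy, Balakrishnan, and G'Sell 2020; Kennedy 2022, Lemma 1). Smoothness of Poisson expectations in the rate is classical (Zazanis 1992; Molchanov and Zuyev 2000; Last 2014). Nested couplings of Poisson processes are also standard, and LGSS use one in their appendix to differentiate the mean queue length. Our contribution is to combine these devices, through inequality (2) below, into a short and complete proof.

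Sections 2 and 3 set out the model and the policy, and Section 4 contains the proofs. Section 5 compares the argument with the alternatives.

## 2 PROBLEM STATEMENT

An $M/G/c$ queue starts empty and receives Poisson arrivals at rate $\eta\ge 0$ during $[0,T]$, where $0<T<\infty$. Service times are i.i.d. with a known distribution and are independent of the arrivals. The number of servers $c$ lies in a finite set $\mathscr C$.

As in LGSS, $X(c;\eta)$ is a measure of the behavior of the system. Formally, it is a measurable function of the customers' arrival and service times, and possibly of independent auxiliary randomness, so that $\eta$ acts only through the arrivals. This covers every example in LGSS: the mean queue length, the mean waiting time, and the fraction of waits above a threshold. Appendix A treats formulas in which $\eta$ also appears explicitly.

Let $\lambda>0$ be the true, unknown arrival rate, and let $\beta(c)$ be a deterministic server cost. The aim is to minimize

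$$f(c):=\alpha(c;\lambda)+\beta(c),\qquad\text{where }\ \alpha(c;\eta):=\mathbb E[X(c;\eta)].$$

## 3 DECISION-MAKING POLICY

By period $n$, the analyst has observed i.i.d. arrival counts $N_1,\dots,N_n\sim\mathrm{Pois}(\lambda T)$ and estimates the rate by

$$\bar\lambda_n:=\frac1{nT}\sum_{i=1}^nN_i .$$

For each $c$, a deterministic number $m_n$ of replications is run at this rate. Given the data, the outputs $X_j(c;\bar\lambda_n)$ are i.i.d. with mean $\alpha_n(c):=\alpha(c;\bar\lambda_n)$. The greedy policy computes

$$\bar X_n(c):=\frac1{m_n}\sum_{j=1}^{m_n}X_j(c;\bar\lambda_n),\qquad c_n\in\operatorname*{argmin}_{c\in\mathscr C}\{\bar X_n(c)+\beta(c)\}.$$

We drop $c$ from the notation whenever it is fixed.

## 4 ASYMPTOTIC RESULTS

Section 4.1 proves the CLT, and Section 4.2 treats the selected number of servers. Besides Slutsky's theorem, the CLT relies on three textbook facts (Durrett 2019; van der Vaart 1998).

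- A $\mathrm{Pois}(\eta T)$ number of i.i.d. uniform points on $[0,T]$, with the number independent of the points, forms a Poisson process of rate $\eta$.
- *Classical CLT.* If $Y_1,Y_2,\dots$ are i.i.d. with mean $\mu$ and variance $v<\infty$, then $n^{-1/2}\sum_{i\le n}(Y_i-\mu)\xrightarrow{d}N(0,v)$.
- *Delta method.* If $\sqrt n(W_n-\mu)\xrightarrow{d}N(0,v)$ and $g$ is differentiable at $\mu$, then $\sqrt n(g(W_n)-g(\mu))\xrightarrow{d}N(0,g'(\mu)^2v)$.

Here $N(0,0)$ denotes the point mass at zero.

### 4.1 Central Limit Theorem

We begin by building the queue at all arrival rates simultaneously. Draw an infinite i.i.d. list of customers, each with a uniform arrival time on $[0,T]$ and an independent service time. Let $H(k)$ be the performance measure of the queue that receives just the first $k$ customers on the list. Independently, let $\{K(\eta):\eta\ge0\}$ be a Poisson counting process of rate $T$, indexed by $\eta$. Thus $K$ is nondecreasing and $K(\eta)\sim\mathrm{Pois}(\eta T)$. By the first fact above,

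$$X(\eta):=H(K(\eta)) \tag{1}$$

has the law of one replication at rate $\eta$.

Let $X_1(\cdot),X_2(\cdot),\dots$ be i.i.d. copies of the process (1), independent of the data. Using $X_j(\bar\lambda_n)$ as the $j$th replication gives $(\bar\lambda_n,\bar X_n)$ exactly the law specified in Section 3, so we may work with this construction. The policy itself is unchanged.

**Assumption 1** There is $B<\infty$ such that $\mathbb E[H(k)^2]\le B\,2^k$ for all $k\ge0$ and $c\in\mathscr C$.

**Assumption 2** The budget satisfies $m_n\to\infty$.

Both follow from the hypotheses of LGSS. The second is their Assumption 3. Their Assumption 2 states that a replication with $k$ arrivals has output in $[0,k^q]$ almost surely, for a fixed $q$. Every $k$ has positive probability, so $0\le H(k)\le k^q$ almost surely, and Assumption 1 holds with $B=\max_k k^{2q}2^{-k}$.

**Lemma 1** Under Assumption 1,

(a) $\alpha(\eta)$ is finite for $\eta\ge0$ and differentiable for $\eta>0$;

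(b) $\varepsilon_n:=\mathbb E\big[(X_1(\bar\lambda_n)-X_1(\lambda))^2\big]$ is finite and tends to $0$.

*Proof of Lemma 1.* (a) Since $\mathbb E[2^{K(\eta)}]=e^{\eta T}$, conditioning on $K(\eta)$ gives $\mathbb E[X(\eta)^2]\le Be^{\eta T}$ and

$$\alpha(\eta)=e^{-\eta T}\sum_{k\ge0}\mathbb E[H(k)]\frac{(\eta T)^k}{k!}.$$

The power series converges everywhere because $|\mathbb E[H(k)]|\le\sqrt{B2^k}$, so it is differentiable.

(b) For integers $0\le k<l$ we have $2^l\ge2\cdot2^k$, and hence

$$\mathbb E\big[(H(l)-H(k))^2\big]\le2B(2^l+2^k)\le6B(2^l-2^k).$$

The two ends are both zero when $k=l$. Conditioning on $K$ therefore gives

$$\mathbb E\big[(X(\eta)-X(\lambda))^2\big]\le6B\,\mathbb E\big|2^{K(\eta)}-2^{K(\lambda)}\big|=6B\,\big|e^{\eta T}-e^{\lambda T}\big|, \tag{2}$$

where the equality holds because $K$ is nondecreasing. As $\bar\lambda_n$ is independent of $X_1(\cdot)$, it follows that $\varepsilon_n\le6B\,\mathbb E|e^{\bar\lambda_nT}-e^{\lambda T}|$. Finally, $nT\bar\lambda_n\sim\mathrm{Pois}(n\lambda T)$, so

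$$\mathbb E\big[e^{s\bar\lambda_nT}\big]=\exp\{n\lambda T(e^{s/n}-1)\}\to e^{s\lambda T}.$$

Taking $s=1$ and $s=2$ shows that $\mathbb E[(e^{\bar\lambda_nT}-e^{\lambda T})^2]\to0$. Hence $\varepsilon_n\to0$. □

Define

$$\sigma^2:=\operatorname{Var}(X(\lambda)),\qquad\tau^2:=(\lambda/T)\,\alpha'(\lambda)^2 .$$

Convergence in mean square implies convergence of variances, so Lemma 1(b) gives $\sigma^2=\lim_n\operatorname{Var}(X_1(\bar\lambda_n))$. This limit is how LGSS define $\sigma^2$. In the next result, the first coordinate of (3) is their Theorem 1, and (i)–(iii) are their Theorem 2.

**Theorem 1** Under Assumptions 1 and 2, for each $c\in\mathscr C$,

$$\Big(\sqrt{m_n}\,(\bar X_n-\alpha_n),\ \sqrt n\,(\alpha_n-\alpha(\lambda))\Big)\xrightarrow{d}(\sigma Z_1,\tau Z_2), \tag{3}$$

where $Z_1$ and $Z_2$ are independent standard normal variables. Consequently:

(i) if $m_n/n\to0$, then $\sqrt{m_n}\,(\bar X_n-\alpha(\lambda))\xrightarrow{d}N(0,\sigma^2)$;

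(ii) if $m_n/n\to\infty$, then $\sqrt n\,(\bar X_n-\alpha(\lambda))\xrightarrow{d}N(0,\tau^2)$;

(iii) if $m_n/n\to a\in(0,\infty)$, then $\sqrt n\,(\bar X_n-\alpha(\lambda))\xrightarrow{d}N(0,\tau^2+\sigma^2/a)$.

*Proof of Theorem 1.* Given $\bar\lambda_n$, the differences $D_j:=X_j(\bar\lambda_n)-X_j(\lambda)$ are i.i.d. with mean $\alpha_n-\alpha(\lambda)$. Therefore

$$\sqrt{m_n}\,(\bar X_n-\alpha_n)=\underbrace{\frac1{\sqrt{m_n}}\sum_{j=1}^{m_n}\big(X_j(\lambda)-\alpha(\lambda)\big)}_{A_n}+\underbrace{\frac1{\sqrt{m_n}}\sum_{j=1}^{m_n}\big(D_j-\mathbb E[D_j\mid\bar\lambda_n]\big)}_{R_n}, \tag{4}$$

and

$$\mathbb E[R_n^2]=\mathbb E[\operatorname{Var}(D_1\mid\bar\lambda_n)]\le\varepsilon_n\to0.$$

The classical CLT gives $A_n\xrightarrow{d}N(0,\sigma^2)$ and $\sqrt n(\bar\lambda_n-\lambda)\xrightarrow{d}N(0,\lambda/T)$. By Lemma 1(a) and the delta method, $G_n:=\sqrt n(\alpha_n-\alpha(\lambda))\xrightarrow{d}N(0,\tau^2)$.

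Now $G_n$ is a function of the data, and $A_n$ is independent of the data. Hence $(A_n,G_n)\xrightarrow{d}(\sigma Z_1,\tau Z_2)$, and Slutsky's theorem gives (3). For (i)–(iii), multiply the identity

$$\bar X_n-\alpha(\lambda)=\frac{A_n+R_n}{\sqrt{m_n}}+\frac{G_n}{\sqrt n}$$

by $\sqrt{m_n}$ or $\sqrt n$ and apply (3). The limits are $\sigma Z_1$, $\tau Z_2$ and $a^{-1/2}\sigma Z_1+\tau Z_2$, respectively. □

### 4.2 Probability of Incorrect Selection

The next result is Theorem 3 of LGSS, together with the rate given in their proof.

**Theorem 2** Suppose that Assumptions 1 and 2 hold and that $f$ has a unique minimizer $c^*$. Then there are constants $C,\kappa>0$ such that

$$\mathbb P(c_n\ne c^*)\le C/m_n+2e^{-\kappa n}\to0 .$$

*Proof of Theorem 2.* We may assume $|\mathscr C|\ge2$. Let $\Delta:=\min_{c\ne c^*}\{f(c)-f(c^*)\}>0$. By Lemma 1(a), there is $\delta\in(0,\lambda)$ such that $|\alpha(c;\eta)-\alpha(c;\lambda)|<\Delta/4$ for all $c$ whenever $|\eta-\lambda|\le\delta$. The policy selects $c^*$ if every estimated objective has error less than $\Delta/2$. Thus

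$$\mathbb P(c_n\ne c^*)\le\mathbb P\big(|\bar\lambda_n-\lambda|>\delta\big)+\sum_{c\in\mathscr C}\mathbb P\big(|\bar X_n(c)-\alpha_n(c)|\ge\Delta/4\big).$$

Chernoff's bound for the Poisson variable $nT\bar\lambda_n$ shows that the first term is at most $2e^{-\kappa n}$, with

$$\kappa=T\min_{x=\lambda\pm\delta}\{x\log(x/\lambda)-x+\lambda\}>0.$$

By (4), $\mathbb E[(\bar X_n-\alpha_n)^2]\le2(\sigma^2+\varepsilon_n)/m_n$ for each $c$. Since $\varepsilon_n$ is bounded, Chebyshev's inequality bounds the sum by $C/m_n$. □

## 5 COMPARISON WITH EXISTING PROOFS

The usual route to a result like (3) applies a normal approximation to the replications at the estimated input. LGSS use the Lindeberg–Feller theorem for this. In related problems, Lam and Qian (2017) use the Berry–Esseen bound given the input data, and Rubin-Bleuer and Schiopu Kratina (2005) combine a conditional limit with a first-stage limit. Beyond the delta method, a complete proof along this route has four steps:

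1. Show that the conditional variance converges to a constant.
2. Establish a higher-moment or uniform integrability bound.
3. Apply, or reprove by characteristic functions, a CLT for summands whose law changes with $n$.
4. Remove the conditioning to obtain the joint limit.

In our proof, Lemma 1(b) takes the place of the first step, and the one-line bound on $\mathbb E[R_n^2]$ replaces the other three. The summands of $A_n$ have a fixed law, and $A_n$ and $G_n$ are exactly independent for every $n$. The proof also completes two points in LGSS: the convergence of the variance, which they infer from its boundedness, and case (iii), which they sketch.

The hypotheses are weaker as well. Lemma 1(a) proves the finiteness and differentiability required by their Assumptions 1 and 4, and the condition $\alpha'(\lambda)\ne0$ is never used. Their appendix, which verifies Assumption 4 for the mean queue length, is therefore unnecessary for these limit theorems. It suffices to note that $0\le H(k)\le k$ for that measure.

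Assumption 1 also admits new examples. Consider the mean waiting time under first-come, first-served service, with each wait followed to completion. If the service time $S$ is unbounded and $k>c$, no bound of the form $H(k)\le k^q$ holds. However, no wait exceeds the sum of the $k$ service times, so $\mathbb E[H(k)^2]\le k^2\,\mathbb E[S^2]$. Assumption 1 thus holds whenever $\mathbb E[S^2]<\infty$.

## 6 CONCLUSION

Coupling each replication to a copy at the true arrival rate reduces the three-regime CLT of LGSS to two independent applications of the classical CLT. For a trajectory-based measure, the argument needs only a second-moment growth bound and a budget that tends to infinity. It does rely on the data being independent of the simulation randomness. Models in which earlier decisions affect later observations would require a further argument.

## A APPENDIX

**Measures that depend explicitly on the arrival rate**

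Section 4 does not use this appendix. Suppose the formula for the measure is allowed to contain $\eta$, so that $X(\eta)=H(K(\eta),\eta)$. Retain the assumptions of LGSS: $0\le H(k,\eta)\le k^q$, $\alpha$ is differentiable, and $m_n\to\infty$.

*If each $H(k,\cdot)$ is almost surely continuous at $\lambda$, both theorems still hold.* Lemma 1(a) is now assumed, so only Lemma 1(b) needs checking. Write

$$X(\bar\lambda_n)-X(\lambda)=\big[H(K(\bar\lambda_n),\bar\lambda_n)-H(K(\lambda),\bar\lambda_n)\big]+\big[H(K(\lambda),\bar\lambda_n)-H(K(\lambda),\lambda)\big].$$

Inequality (2) applies to each $H(\cdot,\eta)$ with the same $B$, so the first bracket tends to zero in mean square as before. The second does so by dominated convergence, since $\bar\lambda_n\to\lambda$ almost surely and its absolute value is at most $K(\lambda)^q$.

*With arbitrary dependence on $\eta$, the CLT is false.* Let $\xi$ be an independent fair random sign, and set

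$$X(\eta)=\tfrac12K(\eta)\big(1+\xi\,\mathbb 1\{\eta>\lambda\}\big).$$

Then $0\le X(\eta)\le K(\eta)$ and $\alpha(\eta)=\eta T/2$, so the numbered assumptions of LGSS hold. The replications agree with those of the measure $K/2$ when $\bar\lambda_n\le\lambda$, and with those of $K(1+\xi)/2$ otherwise. At rate $\lambda$, these two measures have variances

$$v_0=\lambda T/4,\qquad v_1=v_0+\mathbb E[K(\lambda)^2]/4 .$$

Apply (4) to each of them. Both leading terms are independent of the data, and $\mathbb P(\bar\lambda_n>\lambda)\to1/2$. Hence $\sqrt{m_n}(\bar X_n-\alpha_n)$ converges in law to the equal mixture of $N(0,v_0)$ and $N(0,v_1)$, which is not normal because $v_0\ne v_1$. When $m_n/n\to0$, the same limit holds for $\sqrt{m_n}(\bar X_n-\alpha(\lambda))$. Some convention on how $X$ depends on $\eta$, such as that of Section 2, is therefore a necessary part of the original statement.

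## REFERENCES

Cheng, R. C. H., and W. Holland. 1997. "Sensitivity of Computer Simulation Experiments to Errors in Input Data". *Journal of Statistical Computation and Simulation* 57:219–241.

Durrett, R. 2019. *Probability: Theory and Examples*. 5th ed. Cambridge University Press.

Glynn, P. W., L. Fan, M. C. Fu, J.-Q. Hu, and Y. Peng. 2020. "Central Limit Theorems for Estimated Functions at Estimated Points". *Operations Research* 68(5):1557–1563.

Kennedy, E. H. 2022. "Semiparametric Doubly Robust Targeted Double Machine Learning: A Review". arXiv:2203.06469.

Kennedy, E. H., S. Balakrishnan, and M. G'Sell. 2020. "Sharp Instruments for Classifying Compliers and Generalizing Causal Effects". *Annals of Statistics* 48(4):2008–2030.

Lam, H., and H. Qian. 2017. "Optimization-based Quantification of Simulation Input Uncertainty via Empirical Likelihood". arXiv:1707.05917.

Lambert, R. J., J. A. Grant, R. Shone, and R. Szechtman. 2025. "Optimization of Queueing Systems Using Streaming Simulation". In *Proceedings of the 2025 Winter Simulation Conference*.

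Last, G. 2014. "Perturbation Analysis of Poisson Processes". *Bernoulli* 20(2):486–513.

Molchanov, I., and S. Zuyev. 2000. "Variational Analysis of Functionals of Poisson Processes". *Mathematics of Operations Research* 25(3):485–508.

Rubin-Bleuer, S., and I. Schiopu Kratina. 2005. "On the Two-Phase Framework for Joint Model and Design-Based Inference". *Annals of Statistics* 33(6):2789–2810.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

Wu, D., Y. Wang, and E. Zhou. 2024. "Data-Driven Ranking and Selection under Input Uncertainty". *Operations Research* 72(2):781–795.

Zazanis, M. A. 1992. "Analyticity of Poisson-Driven Stochastic Systems". *Advances in Applied Probability* 24(3):532–541.
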